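# Compressed Empirical Measures Below Carathéodory's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sample points are needed to represent an empirical mean embedding up to its own sampling error. If the features span an affine space of dimension $d$, Carathéodory's theorem gives an exact representation by $d+1$ points. For analytic kernels and almost every mean, we show that the best convex combination of $t\le d$ out of $n$ sample points has error of exact order $n^{-t/(d+1-t)}$, provided the population mean has a quadrature rule with $t$ nodes. The number of points needed is therefore the larger of $\lceil (d+1)/3\rceil$ and the least number of such nodes. For unweighted coresets a half takes the place of the third. The thresholds $d/3$ and $d/2$ persist for symmetric features with a suitably bounded density when $d$ grows almost as fast as $n$. On isotropic Gaussian data the conditional gradient method needs at most $(1/2+o(1))d$ iterations. We end with an infinite dimensional example in which the number of points needed is of smaller order than the effective dimension.

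## 1 Introduction

Let $X_1,\dots,X_n$ be independent with law $P$ on a set $\mathcal X$. Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and write $\phi(x)=k(x,\cdot)$. The element $\mathfrak m_n=\frac1n\sum_i\phi(X_i)$ estimates $\mathfrak m=E\phi(X_1)$ with root mean squared error $\sigma n^{-1/2}$, where $\sigma^2=E\|\phi(X_1)-\mathfrak m\|^2$.

Grünewälder [12] studies how to replace $\mathfrak m_n$ by a combination of few features while adding an error of no more than this order. In a finite dimensional RKHS he shows that kernel herding needs $O(n^{1/2})$ points and that the conditional gradient method (CGM) needs $O(\log n)$. He also recalls the usual benchmark: if $\phi[\mathcal X]$ spans an affine space of dimension $d$, then $d+1$ weighted points represent $\mathfrak m_n$ exactly.

Exactness is more than the problem asks for, and a large sample offers a great many subsets to choose from. This leads to our question.

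*What is the smallest number of sample points that represents $\mathfrak m_n$ up to its sampling error?*

We consider three sets $A_t$ of weights: the single vector $(1/t,\dots,1/t)$, the simplex, and the hyperplane $\sum_j\alpha_j=1$. We call these weights equal (eq), convex (cv) and affine (af). Equal weights correspond to coresets. Let
$$
e_{n,t}=\min\Big\{\Big\|\sum_{j=1}^t\alpha_j\phi(X_{i_j})-\mathfrak m_n\Big\|:\ \alpha\in A_t,\ i_1<\dots<i_t\le n\Big\},
$$
with a superscript for the type of weights where needed. We say that $t$ points *suffice* if $e_{n,t}=O_P(\sigma n^{-1/2})$.

### 1.1 The error of the best $t$ points

A heuristic count suggests the answer. The weighted combinations of $t$ features lie in a flat of dimension $t-1$. Such a flat should pass within $\varepsilon$ of a given point with probability about $\varepsilon^{d+1-t}$, and there are about $n^t$ flats. At $\varepsilon=n^{-1/2}$ each point then accounts for three dimensions, one through its weight and two through the freedom to choose it.

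The count ignores that the subsets overlap and that, for data in $\mathbb R^l$, the features lie on a surface of dimension at most $l$. The obvious construction moves each node of a quadrature rule to the nearest sample point, and it guarantees only an error of order $n^{-1/l}$.

Theorem 1 shows that the count is nevertheless correct for analytic kernels and almost every $\mathfrak m$. Whenever $\mathfrak m$ has a quadrature rule with $t$ nodes and weights of the given type,
$$
e^{\rm cv}_{n,t}\asymp_P n^{-t/(d+1-t)}\quad(t\le d),\qquad\qquad e^{\rm eq}_{n,t}\asymp_P n^{-t/d}.
$$
The exponents do not involve $l$. For example, the first and second moments of Gaussian data in $\mathbb R^{10}$ need 22 weighted or 33 unweighted points, whereas Carathéodory's theorem uses 66. In [12, Sec. 1.7] it is asked whether convex combinations have an inherent advantage over coresets. These rates quantify the advantage for analytic kernels in finite dimensions.

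### 1.2 Growing dimension

Theorem 1 fixes the kernel, so one may worry that it applies only when $n$ is exponentially large in $d$. Section 3 shows that for symmetric features the thresholds hold much earlier, for instance when $d=n^{0.99}$. Coresets of size $(1/2+o(1))d$ suffice for every symmetric law. Under a density bound and a tail bound, the thresholds are exactly $d/2$ for coresets and $d/3$ for weighted points (Theorem 3).

### 1.3 Consequences for algorithms

These are existence results, and an optimal subset can be found by exhaustive search. Greedy algorithms obtain much of the saving. On isotropic Gaussian data the CGM needs at most $(1/2+o(1))d$ iterations. Re-optimizing affine weights after each step lowers the constant to $1-e^{-1/2}\approx0.393$ (Theorem 4). We do not know whether $1/3$ can be reached in polynomial time.

### 1.4 Infinite dimensions

Our coreset bound for symmetric laws (Theorem 2) depends only on the spectrum of the covariance operator. If the eigenvalues are of order $j^{-b}$, then about $n^{1/b}$ of them exceed $1/n$. Yet $n^{1/b}(\log n)^{1/b-1}$ unweighted points suffice. For Gaussian features this order cannot be improved by using weights (Section 6).

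### 1.5 Literature

Guarantees for herding and the CGM in terms of a ball around the target are given in [3, 5, 12]. Discrepancy methods yield coresets of size about $n^{1/2}$ [9, 13]. Weighted compression is commonly obtained by applying Carathéodory's theorem to a finite set of test functions, at the cost of one point per function [15, 17, 21]. Positive weights on a random pool of points are studied in [14]. We know of no earlier result that determines the least number of sample points at statistical accuracy.

Turner, Liu and Rigollet [21] use the fact that a choice of $t$ sample points carries about $t\log n$ bits. They read these bits with a specially designed decoder, whereas we must use the weighted average itself. For equal weights and features with a density, the count above is familiar from random subset sum and vector balancing [4, 18, 22].

Sparse approximation over large dictionaries has been studied through volume bounds [1], the replica method [19] and greedy encoding [23]. Our lower bounds and Section 4 are close in spirit to that work. Our main work is in the upper bounds. Lemma 1 adapts a concavity argument known for the dimensions of secant varieties, and Section 3 rests on the threshold theorem of Frankston, Kahn, Narayanan and Park [10].

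### 1.6 Preliminaries

We assume that $\mathcal H$ is separable and $0<\sigma<\infty$. If $d<\infty$, we identify the affine span of $\phi[\mathcal X]$ isometrically with $\mathbb R^d$. We write $[t]=\{1,\dots,t\}$, vol for Lebesgue measure and $B(y,r)$ for a closed ball. The notation $Z_n\asymp_P a_n$ means that $Z_n/a_n$ and $a_n/Z_n$ are bounded in probability as $n\to\infty$. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line.

For $f:\mathcal X^t\to[0,\infty)$ and $J\subseteq[t]$, the *marginal* $f_J$ is obtained by integrating out the variables outside $J$ with respect to $P$. We use the following results.

**(F1)** [7] If independent random vectors in $\mathbb R^d$ have densities bounded by $b_i^{-d}$, then their sum has a density bounded by $(e/\sum_i b_i^2)^{d/2}$.

**(F2)** [10] There is an absolute constant $K_*$ with the following property. Let $\pi$ be a probability measure on the $t$-element subsets of a finite set, and suppose that $\pi\{S:S\supseteq T\}\le a^{|T|}$ for every $T$. Keep each element independently with probability $K_*a\log(2t)$, assumed to be at most one. Then with probability at least $1/2$ the kept elements contain a set in the support of $\pi$.

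**(F3)** [6] For any law on $\mathbb R^d$ and $n\ge (d+1)\vee 8/u$, the probability that some half-space of mass at least $u$ contains none of $n$ sample points is at most $2(2en/(d+1))^{d+1}2^{-un/2}$.

## 2 Compression for a fixed kernel

In this section $\mathcal H$ is finite dimensional and we are in one of two settings.

1. $\mathcal X=(0,1)^l$, the functions in $\mathcal H$ extend analytically to a neighbourhood of the closed cube, and $\mu$ is Lebesgue measure.
2. $\mathcal X=\mathbb R^l$, the functions in $\mathcal H$ are polynomials, and $\mu$ is a fixed probability measure with a density.

We call $P$ *admissible* if $\sigma<\infty$, if $P\le K\mu$ for some $K$, and if the Lebesgue density $p$ of $P$ is bounded away from zero on compact subsets of $\mathcal X$.

Let $w$ be the dimension of $A_t$, so that $w=0$ for equal weights and $w=t-1$ otherwise. We assume $w<d$, since in the remaining cases $e_{n,t}=0$ by Carathéodory's theorem. Define
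$$
\Phi(\alpha,x)=\sum_{j=1}^t\alpha_j\phi(x_j),\qquad Q_t=\Phi[A_t\times\mathcal X^t].
$$
A pair $(\alpha,x)$ with $\Phi(\alpha,x)=y$ is a *quadrature rule* for $y$. We first find rules in which all nodes contribute their share of directions. We then locate approximate copies of such a rule in the sample, and finally pass to the random target $\mathfrak m_n$.

### 2.1 Balanced quadrature rules

Changing the weights moves $\Phi$ within a subspace $V(x)$. This is $\{0\}$ for equal weights and $\operatorname{span}\{\phi(x_i)-\phi(x_j):i,j\le t\}$ otherwise. Changing $x_j$ moves $\Phi$, to first order, within the range $T_j(x)$ of $D\phi(x_j)$. For $I\subseteq[t]$ let
$$
g_x(I)=\dim\Big(V(x)+\sum_{j\in I}T_j(x)\Big)-w .
$$
We call $(\alpha,x)$ *balanced* if no $\alpha_j$ vanishes, $\dim V(x)=w$, and
$$
g_x(I)\ge (d-w)|I|/t\qquad\text{for all }I\subseteq[t]. \tag{1}
$$

**Lemma 1.** *For almost every $x\in\mathcal X^t$ we have $\dim V(x)=w$. Almost every point in the closure of $Q_t$ has a balanced quadrature rule.*

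*Proof.* **(a)** Each number $g_x(I)+w$ is the rank of a matrix that is analytic on the connected set $\mathcal X^t$. Hence all these ranks are maximal outside a null set $Z$. The maximum of $\dim V(x)$ is $w$, because the features affinely span $\mathbb R^d$ and $w<d$.

The maxima are invariant under permutations of the nodes, so for $x\notin Z$ the value $g_x(I)$ depends only on $|I|$. The dimension formula for sums of subspaces gives
$$
g_x(I)+g_x(J)\ge g_x(I\cup J)+g_x(I\cap J).
$$
Thus $g_x(I)$ is a concave function of $|I|$ that vanishes at zero, and $g_x(I)\ge g_x([t])|I|/t$.

**(b)** The set $Q_t$ is globally subanalytic. Therefore $\overline{Q_t}\setminus Q_t$ has dimension less than $d$ [8] and is a null set.

Let $A_t^\circ$ consist of the weights in $A_t$ without zero entries. By repeating nodes we see that $Q_t=\Phi[A_t^\circ\times\mathcal X^t]$. On this domain $D\Phi$ has range $V(x)+\sum_jT_j(x)$. By Sard's theorem almost every $y\in Q_t$ is a regular value.

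Near a regular point $\Phi$ is a projection in suitable coordinates. By Fubini's theorem almost every fibre of this projection contains a point with $x\notin Z$. Countably many such charts cover the regular points. Hence almost every $y\in Q_t$ has a rule with $\alpha\in A_t^\circ$, $x\notin Z$ and $g_x([t])=d-w$. By (a) this rule is balanced. ∎

### 2.2 Locating a rule within the sample

Condition (1) is what a second moment argument needs.

**Proposition 1.** *Let $P$ be admissible and let $\mathfrak m$ have a balanced rule. For all $y$ in a neighbourhood of $\mathfrak m$ and all small $\varepsilon>0$, the probability that no combination of $t$ sample features with weights in $A_t$ lies within $\varepsilon$ of $y$ is at most*
$$
\frac{K}{n\,\varepsilon^{(d-w)/t}},
$$
*where $K$ does not depend on $y$ or $\varepsilon$.*

*Proof.* **(a)** Put $\theta=\varepsilon^{(d-w)/t}$ and let $(\alpha^0,x^0)$ be the rule. For each $I$ select $g_{x^0}(I)$ scalar coordinates of $(x_j)_{j\in I}$ such that the corresponding partial derivatives of $\Phi$ are linearly independent modulo $V(x^0)$. Call these coordinates $z_I$.

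The derivative of $\Phi$ with respect to $(\alpha,z_I)$ is injective at $(\alpha^0,x^0)$. We can therefore choose a closed ball $U_0\subset A_t^\circ$ around $\alpha^0$ and a closed box $U\subset\mathcal X^t$ around $x^0$ such that, for every $I$, the map $(\alpha,z_I)\mapsto\Phi$ is bi-Lipschitz on $U_0\times U$, uniformly in the other coordinates. Let
$$
D=\{x\in U:\ \|\Phi(\alpha,x)-y\|\le\varepsilon\text{ for some }\alpha\in U_0\}.
$$
When all coordinates other than $z_I$ are fixed, the values of $z_I$ that give a point of $D$ form a set of diameter at most $K\varepsilon$. By (1), every section of $D$ obtained by fixing $(x_j)_{j\notin I}$ thus has volume at most $K\theta^{|I|}$.

For $I=[t]$ the derivative with respect to $(\alpha,z_I)$ is invertible. If $y$ is close to $\mathfrak m$ and the other coordinates lie in a fixed small box, the implicit function theorem gives a solution of $\Phi=y$ at a fixed distance from the boundary of $U$, with $\alpha\in U_0$. Moving $z_I$ by at most $c\varepsilon$ keeps us in $D$. Hence $\operatorname{vol}(D)\ge c\varepsilon^{d-w}=c\theta^t$.

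**(b)** The function $f(x)=\mathbf 1_D(x)/(\operatorname{vol}(D)\prod_jp(x_j))$ is a probability density with respect to $P^t$. By (a), its marginals satisfy $f_J\le K\theta^{-|J|}$.

Split the sample into $t$ groups of size $n'=\lfloor n/t\rfloor$. Let $H$ be the average of $f$ over all tuples that take their $j$-th entry from group $j$. Then $EH=1$. At most a fraction $(n')^{-|J|}$ of the pairs of tuples share their indices exactly on $J$, and for such a pair the expected product is $Ef_J^2\le\sup f_J$. By Chebyshev's inequality,
$$
\Pr(H=0)\le\operatorname{Var}H\le K\sum_{J\ne\emptyset}(n'\theta)^{-|J|}.
$$
This proves the claim if $n'\theta\ge1$. Otherwise the claim holds after enlarging $K$. ∎

### 2.3 From a fixed target to $\mathfrak m_n$

The errors we consider can be far smaller than $\|\mathfrak m_n-\mathfrak m\|$, so we cannot replace $\mathfrak m_n$ by $\mathfrak m$. Instead we use that $\mathfrak m_n$ is spread out over a ball of radius about $n^{-1/2}$.

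**Lemma 2.** *If $P$ is admissible, then for all $n$ and all Borel sets $D\subset\mathbb R^d$,*
$$
\Pr(\mathfrak m_n\in D)\le Kn^{d/2}\operatorname{vol}(D)+Ke^{-cn}.
$$

*Proof.* The ranges of $D\phi(x)$, $x\in\mathcal X$, together span $\mathbb R^d$, since otherwise a non-zero linear functional would be constant on $\phi[\mathcal X]$. Hence $(x_1,\dots,x_d)\mapsto\sum_i\phi(x_i)$ is a submersion at some point. The law of a sum of $d$ features is therefore a mixture that gives positive weight to the uniform distribution on a ball.

Divide the sample into blocks of size $d$. Outside an event of probability $Ke^{-cn}$, at least $cn$ block sums come from the uniform component. Given which blocks these are, $n\mathfrak m_n$ has a density bounded by $Kn^{-d/2}$, by (F1). ∎

We can now combine the pieces.

**Theorem 1.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^d$, depending only on $k$ and $\mu$, with the following property. Let $P$ be admissible with $\mathfrak m\notin\mathcal N$. For each type of weights and each $t$ with $w<d$,*
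$$
e_{n,t}\asymp_P n^{-t/(d-w)}\qquad\text{if }\mathfrak m\in Q_t,
$$
*and $\liminf_n e_{n,t}>0$ almost surely if $\mathfrak m\notin Q_t$.*

*Proof.* **(a)** For $x\in\mathcal X^t$ let $F(x)$ be the flat $\frac1t\sum_j\phi(x_j)+V(x)$. It contains $\Phi(\alpha,x)$ for every $\alpha\in A_t$. Writing $\operatorname{vol}_w$ for $w$-dimensional Hausdorff measure, define
$$
\nu(D)=\int\operatorname{vol}_w(F(x)\cap D)\,d\mu^t(x).
$$
This measure is locally finite. By the differentiation theorem for measures, almost every $y$ satisfies
$$
\sup_{0<r\le3}r^{-d}\nu(B(y,r))<\infty. \tag{2}
$$
Let $\mathcal N$ be the union, over all $t$ and all types, of the exceptional sets in (2) and in the second statement of Lemma 1.

If $\mathfrak m\notin Q_t\cup\mathcal N$, then $\mathfrak m\notin\overline{Q_t}$, and the last claim follows from the law of large numbers. From now on let $\mathfrak m\in Q_t\setminus\mathcal N$.

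Fix $q\in(0,1)$. For a set $S$ of $t$ indices let $\mathfrak m_{-S}$ be the average of the features outside $S$. Apply Chebyshev's inequality to $\mathfrak m_n$ and to each feature. It shows that for a large constant $M$ and $r=Mn^{-1/2}$, with probability at least $1-q$, the ball $B(\mathfrak m,r)$ contains $\mathfrak m_n$ and every $\mathfrak m_{-S}$.

**(b)** For the upper bound let $\varepsilon=a\,n^{-t/(d-w)}$. Let $D$ be the set of $y\in B(\mathfrak m,r)$ that cannot be approximated within $\varepsilon$ by $t$ points from the first half of the sample. Proposition 1 gives
$$
E\operatorname{vol}(D)\le Kr^da^{-(d-w)/t}.
$$
Condition on the first half and apply Lemma 2 to the second half. This yields
$$
\Pr(e_{n,t}>\varepsilon)\le q+KM^da^{-(d-w)/t}+Ke^{-cn},
$$
which is below $2q$ when $a$ and $n$ are large.

**(c)** For the lower bound let $F_S$ be the flat of the points indexed by $S$. It has dimension $w$ almost surely. If it passes within $\varepsilon$ of $y$, then $\operatorname{vol}_w(F_S\cap B(y,2\varepsilon))\ge c\varepsilon^w$. Since $P\le K\mu$,
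$$
\Pr(\operatorname{dist}(y,F_S)\le\varepsilon)\le K\varepsilon^{-w}\nu(B(y,2\varepsilon)).
$$
For $r,\varepsilon\le1$, Fubini's theorem and (2) give
$$
\int_{B(\mathfrak m,r)}\Pr(\operatorname{dist}(y,F_S)\le\varepsilon)\,dy\le K\varepsilon^{-w}(r\wedge\varepsilon)^d\,\nu(B(\mathfrak m,r+2\varepsilon))\le Kr^d\varepsilon^{d-w}.
$$
The flat $F_S$ contains the average over $S$, so
$$
\operatorname{dist}(\mathfrak m_n,F_S)=(1-t/n)\operatorname{dist}(\mathfrak m_{-S},F_S).
$$
Moreover, $\mathfrak m_{-S}$ is independent of $F_S$. Lemma 2 and a union bound over $S$ now give
$$
\Pr(e_{n,t}\le\varepsilon)\le q+Kn^t\big(M^d\varepsilon^{d-w}+e^{-cn}\big).
$$
For $\varepsilon=a\,n^{-t/(d-w)}$ this is below $2q$ when $a$ is small and $n$ is large. ∎

For convex and affine weights the sets $Q_t$ increase with $t$. Let $r(\mathfrak m)\le d+1$ be the least $t$ with $\mathfrak m\in Q_t$. Comparing the exponents in Theorem 1 with $1/2$ answers our question.

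**Corollary 1.** *Under the assumptions of Theorem 1, the least number of points that suffices with convex or affine weights is*
$$
\max\{r(\mathfrak m),\ \lceil (d+1)/3\rceil\},
$$
*where $r(\mathfrak m)$ refers to the same type of weights. With equal weights it is the least $t\ge d/2$ such that $\mathfrak m\in Q_t^{\rm eq}$.*

The last number is finite, because equal-weight rules exist for all large $t$ [20].

**Remark 1.** The null set cannot be dropped. Let $P$ be uniform on $(0,1)$ and let $\phi(x)=(u,u^3,\dots,u^{2d-1})$ with $u=x-1/2$. Then $\mathfrak m=\phi(1/2)$, and a single point suffices for every $d$.

## 3 Compression when the dimension grows

The constants in Proposition 1 depend on the kernel in an uncontrolled way. In this section we replace the second moment argument by (F2), and the local geometry by a Fourier argument. We call the features *symmetric* if $Y=\phi(X_1)-\mathfrak m$ has the same law as $-Y$. This holds, for example, if $X_1$ is symmetric and $k$ is odd in each argument. We write $Y_i=\phi(X_i)-\mathfrak m$.

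### 3.1 Selecting a tuple from the sample

**Lemma 3.** *Let $P$ be any probability measure, $\rho\ge1$ and $q\in(0,1)$. Let $f\ge0$ satisfy $\int f\,dP^t\ge1/2$ and $f_J\le\rho^{|J|}$ for every non-empty $J\subseteq[t]$. There is an absolute constant $K_0$ such that, if*
$$
n\ge K_0\,\rho\,t\log(2t)\log(2/q), \tag{3}
$$
*then with probability at least $1-q$ there are distinct indices with $f(X_{i_1},\dots,X_{i_t})>0$.*

*Proof.* Draw a pool of $t$ groups of $M$ independent points. Give each transversal, consisting of one point per group, the mass $M^{-t}f$.

Fix the choice in the groups $J$. The average of $f$ over the remaining choices has conditional mean $f_J$. Since $f\le\rho^t$, the bounded differences inequality shows that it deviates from this mean by more than $1/6$ with a probability that is exponentially small in $M$. There are only $(M+1)^t$ partial choices. Hence, with probability tending to one as $M\to\infty$, the total mass is at least $1/3$ and each choice on a non-empty $J$ carries mass at most $2(\rho/M)^{|J|}$.

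After normalization, (F2) applies with $a=6\rho/M$. The kept points form an independent sample from $P$ of random size. By Markov's inequality this size exceeds $n_0=\lceil24K_*\rho t\log(2t)\rceil$ with probability at most $1/4$. Letting $M\to\infty$ shows that $n_0$ independent points contain a tuple with $f>0$ with probability at least $1/4$. Now apply this to $\lfloor n/n_0\rfloor$ disjoint subsamples. ∎

### 3.2 Coresets for symmetric features

Symmetry provides the bounds on the marginals that Lemma 3 requires. For a covariance operator with eigenvalues $\lambda_j$ and for $\lambda>0$, put
$$
\Gamma(\lambda)=\sum_j\Big(\frac12\log\Big(1+\frac{\lambda_j}{\lambda}\Big)+\frac{\lambda_j}{\lambda_j+\lambda}\Big).
$$
In dimension $d$, concavity of the logarithm gives
$$
\Gamma(\lambda)\le\frac d2\log\Big(1+\frac{\sum_j\lambda_j}{d\lambda}\Big)+d. \tag{4}
$$

**Lemma 4.** *Let $W$ be a symmetric random vector in $\mathbb R^d$ with finite variance, let $\Gamma$ belong to its covariance, and let $S_j$ be a sum of $j$ independent copies of $W$. Let $t$ be even and $\psi(y)=\exp(-\|y\|^2/(t\lambda))$. There is a log-convex sequence $z$ with $z(0)=1$ such that*
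$$
E\psi(y+S_j)\le z(j)\qquad\text{for all }y\text{ and }j,
$$
*with equality if $y=0$ and $j$ is even. Furthermore, $z(t)\ge e^{-\Gamma(\lambda)}$.*

*Proof.* **(a)** Put $h^2=t\lambda/2$ and let $\xi\sim N(0,h^{-2}I)$, so that $\psi(y)=Ee^{i\langle\xi,y\rangle}$. The characteristic function $\chi$ of $W$ is real, and
$$
E\psi(y+S_j)=E\,e^{i\langle\xi,y\rangle}\chi(\xi)^j.
$$
Take $z(j)=E|\chi(\xi)|^j$. This is log-convex by Hölder's inequality.

**(b)** By symmetry, $z(t)=E\psi(S-S')$ for independent copies $S,S'$ of $S_{t/2}$. We compare this pair with a dependent one. Let $U=S+hG$ with $G$ an independent standard Gaussian vector, and let $S''$ be a conditionally independent copy of $S$ given $U$. The Gibbs variational inequality gives
$$
-\log z(t)\le I(S;S'')+\frac{E\|S-S''\|^2}{2h^2},
$$
where $I$ denotes mutual information.

The covariance of $S$ has eigenvalues $h^2\lambda_j/\lambda$. Data processing and the Gaussian maximum entropy bound give
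$$
I(S;S'')\le I(S;U)\le\tfrac12\sum_j\log(1+\lambda_j/\lambda).
$$
Also, $E\|S-S''\|^2=2E\|S-E(S|U)\|^2$. Comparison with the best linear predictor bounds this by $2h^2\sum_j\lambda_j/(\lambda_j+\lambda)$. ∎

**Theorem 2.** *Let the features be symmetric, in finite or infinite dimension, and let $\Gamma$ belong to their centered covariance operator. Let $t$ be even, $\rho\ge2$ and $\Gamma(\lambda)\le t\log\rho$. If (3) holds, then with probability at least $1-q$ there is a set $S$ of $t$ indices with*
$$
\Big\|\frac1t\sum_{i\in S}\phi(X_i)-\mathfrak m\Big\|^2\le2\lambda\log\rho .
$$

*Proof.* Let $Z=E\psi(Y_1+\dots+Y_t)$. In finite dimension Lemma 4 gives $Z\ge\rho^{-t}$ and, by log-convexity,
$$
E\psi(y+Y_1+\dots+Y_j)\le Z^{j/t}\qquad\text{for }j\le t.
$$
Both inequalities extend to infinite dimension by projecting onto the first vectors of an eigenbasis and using dominated convergence.

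Let $f_0(y_1,\dots,y_t)=\psi(\sum_iy_i)/Z$ and $f=f_0\mathbf 1\{f_0\ge1/2\}$. Then $f$ has integral at least $1/2$ and $f_J\le Z^{-|J|/t}\le\rho^{|J|}$. Lemma 3 yields a set $S$ with
$$
\Big\|\sum_{i\in S}Y_i\Big\|^2\le t\lambda\log(2\rho^t)\le2t^2\lambda\log\rho.\qquad∎
$$

### 3.3 The thresholds $d/2$ and $d/3$

We now let the kernel and the law depend on $n$. We normalize $\sigma^2=d$ and put $N=n/d$, so that the sampling error is $N^{-1/2}$. We assume
$$
d\to\infty,\qquad \log N/\log\log n\to\infty. \tag{5}
$$
For the sharp statements we also assume that, for a constant $\Lambda$,
$$
Y\text{ has a density bounded by }\Lambda^d,\qquad E\exp\big(\|Y\|/(\Lambda\sqrt d)\big)\le2. \tag{6}
$$
This covers the standard Gaussian law and the uniform law on a cube. It covers every symmetric log-concave law with identity covariance: the density bound is the slicing theorem [16], and the tail bound is Borell's lemma.

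**Theorem 3.** *Let the features be symmetric and assume (5). Let $t$ be even with $t/d\to\kappa\in(0,\infty)$.*

1. *If $\kappa>1/2$, then $e^{\rm eq}_{n,t}=O_P(N^{-1/2})$.*
2. *If (6) holds and $\kappa>1/3$, then $e^{\rm cv}_{n,t}=O_P(N^{-1/2})$.*
3. *If (6) holds, then in probability $N^{1/2}e^{\rm eq}_{n,t}\to\infty$ for $\kappa<1/2$, and $N^{1/2}e^{\rm af}_{n,t}\to\infty$ for $\kappa<1/3$.*

*Proof.* Since $\|\mathfrak m_n-\mathfrak m\|=O_P(N^{-1/2})$, we may measure all errors from $\mathfrak m$. By (5), $\log n=N^{o(1)}$.

**(a)** For the first claim choose $\beta>1>\gamma$ with $\beta/2<\kappa\gamma$. Put $\lambda=N^{-\beta}$ and $\rho=N^\gamma$. By (4), $\Gamma(\lambda)\le t\log\rho$ for large $n$. Condition (3) holds with $q\to0$, and $\lambda\log\rho=o(1/N)$. The claim follows from Theorem 2.

**(b)** For the second claim we may assume $\kappa<1/2$, since $e^{\rm cv}_{n,t}$ is non-increasing in $t$. Choose an even $s$ with $s/d\to\kappa'\in(1/3,\kappa)$. Choose $\beta>1$ such that
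$$
\gamma=\beta(1-\kappa')/(2\kappa')<1,
$$
and put $\lambda=N^{-\beta}$.

Let $P'$ be the law of $Y$ conditioned on $\|Y\|\le2\sqrt d$. It is symmetric and has a density bounded by $(2\Lambda)^d$. With probability tending to one, the sample supplies at least $n/2$ independent draws from $P'$.

Apply Lemma 4 to $W=aY'$, where $Y'\sim P'$ and $a$ is independent and uniform on $[1,2]$. By (4), $z(t)\ge(c\lambda)^{d/2}$. Since $t-s$ is even and of order $d$, (F1) gives
$$
z(t-s)\le(\pi t\lambda)^{d/2}\Big(\frac{4e\Lambda^2}{t-s}\Big)^{d/2}\le(K\lambda)^{d/2}.
$$
Define a probability density with respect to $(P')^t$ by averaging over the weights,
$$
f_0(y_1,\dots,y_t)=\frac1{z(t)}\int_{[1,2]^t}\psi\Big(\sum_ia_iy_i\Big)\,da .
$$
For $|J|=j\le s$, log-convexity yields a constant $K_1\ge1$ with
$$
(f_0)_J\le\frac{z(t-j)}{z(t)}\le\Big(\frac{z(t-s)}{z(t)}\Big)^{j/s}\le K_1^j. \tag{7}
$$

**(c)** For larger $J$ we use the integral over the weights, which is small if the $y_i$ span a large volume. Let $\Delta$ be the $s$-dimensional volume of the parallelepiped spanned by $y_1,\dots,y_s$.

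In every dimension $i\le d$, a ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$. Hence, for every subspace $V$ of dimension at most $d/2$ and every $u\le1$,
$$
\Pr(\operatorname{dist}(Y',V)\le u\sqrt d)\le(Ku)^{d/2}.
$$
It follows that $E(\sqrt d/\operatorname{dist}(Y',V))\le K_2$ for $d\ge4$. Writing $\Delta$ as a product of successive distances gives $E(d^{s/2}/\Delta)\le K_2^s$ under $(P')^s$.

Let $\mathcal G=\{\Delta\ge(c_1\sqrt d)^s\}$ with $c_1=1/(4K_1K_2)$. By (7) and Markov's inequality, the complement of $\mathcal G$ has $f_0$-mass at most $1/4$. Thus
$$
f=f_0\,\mathbf 1_{\mathcal G}\,\mathbf 1\{f_0\ge1/4\}
$$
has integral at least $1/2$. Extending the integration over $a_1,\dots,a_s$ to $\mathbb R^s$ shows that
$$
f\le\frac{(\pi t\lambda)^{s/2}}{(c_1\sqrt d)^s\,z(t)}\le K^d\lambda^{-(d-s)/2}.
$$
This bounds the marginals with $|J|>s$, and (7) bounds the others. Together they give $f_J\le\rho^{|J|}$ for all non-empty $J$, where
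$$
\rho=K\lambda^{-(d-s)/(2s)}=N^{\gamma+o(1)}.
$$
Since $\rho t\log(2t)=o(n)$, Lemma 3 finds a tuple with $f>0$ with probability tending to one. For this tuple some $a\in[1,2]^t$ satisfies $\psi(\sum_ia_iy_i)\ge z(t)/4$. Dividing by $\sum_ia_i\ge t$ gives a convex combination of squared norm at most $K\lambda\log N=o(1/N)$.

**(d)** For the third claim fix $M$ and let $\varepsilon=MN^{-1/2}$. By (F1), every fixed $b\in\mathbb R^t$ with $\|b\|\ge1/2$ satisfies
$$
\Pr\Big(\Big\|\sum_{i\le t}b_iY_i\Big\|\le2\sqrt t\,\varepsilon\Big)\le(K\varepsilon)^d. \tag{8}
$$
There are at most $K^dN^t$ subsets of size $t$. Taking $b_i=t^{-1/2}$, we find that the probability that some coreset has error at most $\varepsilon$ is bounded by $(KM)^dN^{t-d/2}$. This tends to zero if $\kappa<1/2$.

For affine weights, note that by (6) all $\|Y_i\|$ are at most $R=2\Lambda\sqrt d\log n$ with probability tending to one. Suppose that weights $\alpha$ achieve error $\varepsilon$ on some subset. Since $\|\alpha\|\ge t^{-1/2}$, the unit vector $\alpha/\|\alpha\|$ gives a combination of norm at most $\sqrt t\,\varepsilon$.

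Round the entries of this unit vector independently and without bias to multiples of $\varepsilon/R$. The mean squared change of the combination is at most $t\varepsilon^2$. Hence some grid point $b$ with $1/2\le\|b\|\le3/2$ satisfies the event in (8) on this subset. By comparing volumes, there are at most $(K\varepsilon^{-1}\log n)^t$ such grid points. The union bound is at most
$$
(K\log n)^dN^t\varepsilon^{d-t}=N^{(3t-d)/2+o(d)},
$$
which tends to zero if $\kappa<1/3$. ∎

**Remark 2.** The first claim needs some assumption such as symmetry. For the uniform law on the vertices of a regular simplex, $\kappa d$ points do not suffice for any $\kappa<1$.

## 4 Compression using the CGM and a corrective variant

Both algorithms in this section start from a single feature. Given the current approximation $\widehat{\mathfrak m}_j$, they select an index $i$ that minimizes $\langle\phi(X_i),\widehat{\mathfrak m}_j-\mathfrak m_n\rangle$. The CGM then moves to the point closest to $\mathfrak m_n$ on the segment from $\widehat{\mathfrak m}_j$ to $\phi(X_i)$. The *affine variant* projects $\mathfrak m_n$ onto the affine hull of all features selected so far.

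As in [12], the analysis uses a ball around $\mathfrak m_n$ inside the convex hull of the sample. For Gaussian data its radius is of order $\sqrt{\log N}$, a fact that goes back to Gluskin [11]. This growth cancels the logarithm in the number of iterations.

**Theorem 4.** *Let $Y\sim N(0,I_d)$, assume (5) and $\log n=o(d)$, and let $t/d\to\kappa$. Then*
$$
\|\widehat{\mathfrak m}_t-\mathfrak m_n\|=o_P(N^{-1/2})
$$
*for the CGM if $\kappa>1/2$, and for the affine variant if $\kappa>1-e^{-1/2}$.*

*Proof.* **(a)** We may assume $\kappa<1$, since the errors do not increase. Write $v_i=\phi(X_i)-\mathfrak m_n$. With probability tending to one, $\|\mathfrak m_n-\mathfrak m\|\le1$ and $\max_i\|v_i\|^2\le R^2=(1+o(1))d$.

By (F3), with probability tending to one, every half-space of mass at least $8\log N/N$ contains a sample point. Hence for every unit vector $h$,
$$
\min_i\langle v_i,h\rangle\le-\delta,\qquad\text{where }\delta^2=(2-o(1))\log N.
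$$
We work on these events.

**(b)** Suppose that $u\ne0$ and $\langle u,v\rangle\le-\delta\|u\|$. The point $u'$ of least norm on the line through $u$ and $v$ lies between them, and
$$
\|u'\|^2=\frac{\|u\|^2\|v\|^2-\langle u,v\rangle^2}{\|u-v\|^2}.
$$
Since $\|u-v\|^2\ge\|u\|^2+\|v\|^2$, we get
$$
\|u'\|^{-2}\ge\big(\|u\|^{-2}+\|v\|^{-2}\big)\exp(\delta^2/\|v\|^2). \tag{9}
$$
Let $u_j=\widehat{\mathfrak m}_j-\mathfrak m_n$, which we may assume to be non-zero, and fix a small $\eta>0$. For the CGM, (9) gives $\|u_j\|^2\le R^2/j$. This is at most $2/\eta$ once $j\ge\eta d$. Every later step multiplies the squared error by at most $\exp(-\delta^2/R^2)$. Thus
$$
\|u_t\|^2\le N^{-2(\kappa-\eta)+o(1)},
$$
which proves the first claim.

**(c)** For the affine variant, let $\Pi_j$ project onto the orthogonal complement of the differences of the first $j$ selected features. Then $\Pi_ju_j=u_j$. If $v$ is selected next, the new affine hull contains $\mathfrak m_n+\Pi_jv$, and $\langle u_j,\Pi_jv\rangle=\langle u_j,v\rangle$. So (9) holds with $\Pi_jv$ in place of $v$. No index is selected twice, because earlier ones satisfy $\langle u_j,v_i\rangle=\|u_j\|^2>0$.

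Fix a sequence of distinct indices $i_1,\dots,i_t$ and define $\Pi_j$ from it. Given the earlier points, $\|\Pi_jY_{i_{j+1}}\|^2$ is $\chi^2$-distributed with $d-j+1$ degrees of freedom. It exceeds $d-j+\eta d$ with probability at most $e^{-c\eta^2d}$. The probability that this happens at $\eta d$ or more steps of some sequence is at most $(2n)^de^{-c\eta^3d^2}$, which tends to zero.

Therefore $\|\Pi_jv\|^2\le d-j+2\eta d$ at all but $\eta d$ steps of the algorithm. Arguing as in (b),
$$
\|u_t\|^2\le\frac2\eta\exp\Big(-\delta^2\Big(\log\frac1{1-\kappa}-K\eta\Big)\Big),
$$
where $K$ depends only on $\kappa$. If $\kappa>1-e^{-1/2}$ and $\eta$ is small, this is $o(1/N)$. ∎

Together with Theorem 3, this shows that on such data the CGM is asymptotically within a factor $3/2$ of the best possible number of points.

## 5 Applications

To use Corollary 1 we need to know which term attains the maximum. We work this out for polynomial kernels.

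### 5.1 Simultaneous compression of mean and covariance

Let $k(x,x')=(1+\langle x,x'\rangle)^2$ on $\mathbb R^l$ with $l\ge3$, and let $P$ be a non-degenerate Gaussian law. Then $\mathfrak m_n$ encodes the first and second empirical moments, and $d+1=\binom{l+2}2$.

The matrix $E[(1,X_1)(1,X_1)^\top]$ has rank $l+1$, so every quadrature rule has at least $l+1$ nodes. Conversely, any $t\ge l+1$ points that affinely span $\mathbb R^l$ become an equal-weight rule after a suitable affine map.

The null set plays no role here. Take $\mu=N(0,2I)$. The Gaussian laws close to $N(0,I)$ are admissible and their means $\mathfrak m$ fill an open set, so Theorem 1 applies to one of them. Every other non-degenerate Gaussian law is an invertible affine image of that one, and such a map changes $e_{n,t}$ only by bounded factors.

Hence, for every non-degenerate Gaussian law, the least sufficient number of points is
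$$
\Big\lceil\frac{(l+1)(l+2)}6\Big\rceil\ \text{ with convex weights},\qquad\Big\lceil\frac{l(l+3)}4\Big\rceil\ \text{ with equal weights}.
$$

### 5.2 Polynomial kernels of higher degree

Let $k(x,x')=(1+\langle x,x'\rangle)^m$ on $(0,1)^l$, so that $d+1=\binom{l+m}m$. If $l=1$, Gauss quadrature gives $r(\mathfrak m)=\lceil(d+1)/2\rceil$, and the first term in Corollary 1 attains the maximum.

Now let $l\ge6$ and $m\ge3$, and put $s=\lceil(d+1)/(l+1)\rceil$. In this range the Alexander–Hirschowitz theorem [2] states that no non-zero polynomial of degree at most $m$ vanishes together with its gradient at $s$ generic points. Equivalently, $V(x)+\sum_{j\le s}T_j(x)=\mathbb R^d$ for generic $x$. So $Q_s^{\rm af}$ contains a ball.

Every point of $\mathbb R^d$ is an affine combination of two points of this ball. Since $d+1\ge84$, affine weights therefore have $r(\mathfrak m)\le2s\le(d+1)/3$. For admissible $P$ with $\mathfrak m\notin\mathcal N$, the least sufficient number of points with affine weights is thus exactly $\lceil\frac13\binom{l+m}m\rceil$.

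## 6 Example: A logarithmic gain in infinite dimensions

In finite dimensions the choice of points saves a constant factor. When the spectrum decays polynomially, most of the relevant directions need to be matched only coarsely, and the saving is unbounded.

**Theorem 5.** *Let the centered covariance operator have eigenvalues $\lambda_j\asymp j^{-b}$ with $b>1$, and put $t_n=n^{1/b}(\log n)^{1/b-1}$. If the features are symmetric, then coresets of size $2\lceil t_n\rceil$ suffice. If they are Gaussian and $t=o(t_n)$, then $n^{1/2}e^{\rm af}_{n,t}\to\infty$ in probability.*

*Proof.* As before, we may measure errors from $\mathfrak m$.

**(a)** Comparison with an integral gives $\Gamma(\lambda)\le K\lambda^{-1/b}$. Take $t=2\lceil t_n\rceil$, $\rho=n^{(1-1/b)/2}$, and let $\lambda$ be a large multiple of $(t\log n)^{-b}$. Then $\Gamma(\lambda)\le t\log\rho$, and (3) holds with $q\to0$. Theorem 2 gives a squared error of at most $Kt^{-b}(\log n)^{1-b}\le K/n$.

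**(b)** Fix $t$ indices. The average $\bar Y$ of the corresponding $Y_i$ is independent of their differences. The distance from $\mathfrak m$ to the affine hull of the features is $\|\Pi\bar Y\|$, where $\Pi$ projects onto the orthogonal complement of these differences.

By the min-max principle, the $j$-th eigenvalue of the conditional covariance of $\Pi\bar Y$ is at least $\lambda_{j+t-1}/t$. With $D=\lceil2t\log n\rceil$, the squared distance therefore stochastically dominates $\lambda_{2D}\chi^2_D/t$.

We have $\Pr(\chi_D^2\le e^{-3}D)\le e^{-D}$ and $n^te^{-D}\to0$. So with probability tending to one, every subset has squared error at least
$$
cD^{1-b}/t\ge c\,t^{-b}(\log n)^{1-b}=c\,(t_n/t)^b/n.\qquad∎
$$

For instance, the mean of $n$ Brownian paths in $L^2[0,1]$ is represented up to its sampling error by the plain average of order $\sqrt{n/\log n}$ of them, and no choice of weights summing to one reduces this order.
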